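# Forging Training Data with Correct Repairs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to robust machine learning repairs a chosen subset of the corrupted cells in a training table and leaves the others alone. This paper asks which tables can be produced in this way when the corruption is random and every repair is correct. We answer the question for distributions of bounded density with respect to a product measure. (a) At corruption rate $\epsilon$, correct repairs can rewrite everything outside $\exp(\Theta(\epsilon^{-1}\log(1/\delta)))$ key attributes, up to error $\delta$, and this bound is tight. (b) One distribution can be turned into another essentially if and only if this is possible on every projection of bounded size. (c) For unbounded domains, what survives at small rates is exactly the lift of short patterns. As a consequence, partial repair forces a training-time tradeoff between accuracy and robustness on every learner. The proof also removes the $\log\log$ factor from the threshold of Eldan, Wigderson and Wu for a low-influence function to stay nonconstant under random restrictions.

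## 1 INTRODUCTION

The data enhancing framework of [1] defends a classifier against an attacker who corrupts each training cell with a probability that depends on its attribute. The framework deliberately fixes only some of the corrupted cells, chosen by looking at the data. Its authors argue that accurate fixes bring the table closer to the clean distribution, so that accuracy and robustness rise together.

The choice of cells, however, carries information of its own.

**Example 1:** A table has an odd number $k$ of independent fair Boolean attributes, and the label is their majority. Each attribute cell is flipped with probability $0.1$. Consider the learner that predicts, for each attribute vector, the label seen most often with it. Given enough tuples, it is 100% accurate if no cell is repaired, and also if every cell is repaired. Yet one can repair at least 99% of the wrong cells on average, touch nothing else, and make its limiting accuracy tend to $0$ as $k$ grows. The repaired table then looks like clean data for the *opposite* concept (Section 5). □

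This raises three questions.

*(1) Power.* How much of a distribution can be rewritten merely by choosing which random errors to undo?

*(2) Limits.* Exactly which distributions can be reached?

*(3) Accuracy vs. robustness.* Can a learner be accurate on clean tables and also safe on partly repaired ones?

**Contributions & Organization.** We formalize the questions in Section 2 and answer them as follows.

*(1) A forging algorithm* (Section 3). We give a repair procedure that turns one distribution into any other that agrees with it on a set of key attributes. The number of key attributes does not depend on $k$, and its logarithm is optimal up to a constant factor.

*(2) Characterizations* (Section 4). For every attacker in the model, reachability is determined by projections of bounded size. We also give a criterion that is independent of the domain sizes.

*(3) Consequences* (Section 5). We derive a tradeoff that holds for every learner and sample size, and a sharp threshold for random restrictions.

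Section 6 reviews earlier work, and full proofs are in the appendices. The results are theoretical and concern the worst choice of repairs. They do not say that the particular heuristic of [1] makes that choice.

## 2 PROBLEM

### 2.1 Attacks and Repairs

*Datasets.* Attribute $j\in[k]$ has a finite domain $\Omega_j$ with at least two values. We fix a product distribution $\mu=\mu_1\otimes\cdots\otimes\mu_k$ on $\Omega=\prod_j\Omega_j$ with all $\mu_j(a)\ge\alpha>0$, and put $L=\ln(1/\alpha)\ge\ln 2$. Expectations and norms are under $\mu$ unless stated otherwise.

Tuples are drawn independently from a distribution $P$ with density $p=P/\mu$. We call $P$ *$K$-dense* if $p\le K$. For instance, if the attributes are independent, then the tuples of any class of frequency at least $1/K$ have a $K$-dense distribution, however complicated the concept is. We write $P_J$ for the projection of $P$ on $J\subseteq[k]$, and $p_J=\mathbb E[p\mid x_J]$ for its density.

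*Attacker model.* Independently for each cell, the attacker replaces the value $a$ of attribute $j$ by $b$ with probability $A_j(b\mid a)$. It *has rate* $\epsilon\in(0,1]$ if $A_j(b\mid a)\ge\epsilon\mu_j(b)$ whenever $b\ne a$. The weakest such attacker, the *resampling attacker*, redraws each cell from $\mu_j$ with probability $\epsilon$.

In [1], attribute $j$ is corrupted with probability $1-v_j$. With uniform $\mu$ and uniformly random wrong values, that attacker has rate $\min_j(1-v_j)$. We let every tuple be exposed to the attack. A column that is never attacked, such as the label, is handled by conditioning on it.

*Selective repairs.* A *repair* is a randomized map that takes a true tuple $x$ and its attacked version $\tilde x$, and returns $u$ with $u_j\in\{x_j,\tilde x_j\}$ for all $j$. Thus it never writes a wrong value. The *repair distance* is
$$\mathsf{dist}(P,Q)=\min_{\text{repairs}}\ \mathsf{TV}(\text{law of }u,\ Q),\qquad x\sim P,$$
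where $\mathsf{TV}$ is total variation distance. The repair may depend on $P$, $Q$ and the attacker. Clearly $\mathsf{dist}\le\mathsf{TV}$, and $\mathsf{dist}$ is 1-Lipschitz in each argument with respect to $\mathsf{TV}$. Our problem is to determine $\mathsf{dist}(P,Q)$.

### 2.2 Influences and Boxes

*Influences.* Every $g:\Omega\to\mathbb R$ is the orthogonal sum of its Hoeffding components $g^{=S}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbb E[g\mid x_T]$. With $\rho=e^{-\epsilon/20}$, define
$$\mathsf{Inf}_j(g)=\sum_{S\ni j}\rho^{|S|-1}\|g^{=S}\|_2^2\ \le\ \mathbb E\,\mathrm{Var}_{x_j}g .$$
Since $n\rho^{n-1}\le1/(1-\rho)\le21/\epsilon$ for all $n\ge 1$, and $\|p\|_2^2\le K$, a $K$-dense $P$ satisfies
$$\textstyle\sum_j\mathsf{Inf}_j(p)\le21K/\epsilon.\tag{1}$$

*Boxes.* The *$\gamma$-box* of $x$ is $Z=\prod_j\{x_j,x'_j\}$, where $x'$ is produced from $x$ by the resampling attacker of rate $\gamma$. Let $W_\gamma P$ be its law when $x\sim P$. Let $\bar g(z)$ be the unweighted average of $g$ over a box $z$. We use three facts.

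**(F1)** Against any attacker of rate $\epsilon$, a repair can generate an $\epsilon$-box of $x$ and return any point of it. To do so, it retains a wrong value $b$ in place of $a$ with probability $\epsilon\mu_j(b)/A_j(b\mid a)$, and fixes the cell otherwise.

**(F2)** The quantity $\mu(x)\Pr[Z=z\mid x]$ is the same for all $x\in z$. Hence $W_\gamma P$ has density $\bar p$ with respect to $W_\gamma\mu$, and given its box, the tuple is distributed on the box in proportion to $p$. Drawing $u\in Z$ in proportion to $q$ therefore shows that $\mathsf{dist}(P,Q)\le\mathsf{TV}(W_\epsilon P,W_\epsilon Q)$.

**(F3)** $\mathbb E_{W_\gamma\mu}\,\bar g^2=\sum_S(1-\gamma/2)^{|S|}\|g^{=S}\|_2^2$. For one attribute, this follows from $\bar g=(g(x)+g(x'))/2$. The general case is its tensor product.

## 3 A FORGING ALGORITHM

The bound in (F2) says only that repairs can exchange distributions that the noise has already confused. They can do far more.

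**Theorem 1:** *Let $P,Q$ be $K$-dense, and let the attacker have rate $\epsilon$.*

*(a) If $\tau>0$ and $\mathsf{Inf}_j(p),\mathsf{Inf}_j(q)\le\tau$ for all $j\notin J$, then*
$$\mathsf{dist}(P,Q)\le\mathsf{TV}(P_J,Q_J)+4K^{1/4}\,\tau^{\epsilon/(256L)}.$$

*(b) For each $\delta\in(0,1/2]$ there is a set $J$ of at most $\exp(O(L\epsilon^{-1}\ln(K/\delta)))$ key attributes with $\mathsf{dist}(P,Q)\le\mathsf{TV}(P_J,Q_J)+\delta$.*

*(c) Let $1/\alpha\ge2$ be an integer, $\epsilon\le1/100$ and $\delta\le1/4$. There are $4$-dense $P,Q$ for which, under the resampling attacker, every $J$ satisfying the inequality in (b) has $|J|\ge\exp(L\ln(1/\delta)/(16\epsilon))$.*

So a signal spread over many attributes can be erased and replaced by another, even if the noise alone leaves it almost intact.

**Approach.** Each cell offers at most two values, and we must use this choice three times: to erase $P$, to write $Q$, and to select the final tuple. We therefore shrink the box in stages.

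Call a distribution $\pi$ on $\Omega_j$ *flat* if $|\pi(a)/\mu_j(a)-1|\le\theta$ for all $a$, where $\theta=\epsilon/24$. For flat $\pi,\pi'$ and $\gamma\in[\epsilon/2,1]$, Lemma A.1 gives a random map $\mathsf{Shrink}_\gamma(\cdot\,;\pi,\pi')$. It replaces a one-cell box by a subset of itself, and carries $W_\gamma\pi$ to $W_{\gamma/2}\pi'$. Write $[\pi]=\pi$ if $\pi$ is flat, and $[\pi]=\mu_j$ otherwise.

**Algorithm.** Number the attributes so that $J=\{1,\dots,s\}$. Assume $p,q>0$, which the proof arranges by mixing in a little of $\mu$. The algorithm uses two conditional laws:

- $P^j$ is the law of $x_j$, for $x\sim P$, given that the $\epsilon$-box of $x$ begins with $Z_{<j}$.
- $Q^j$ is the law of $y_j$, for $y\sim Q$, given that the $(\epsilon/4)$-box of $y$ begins with $Z''_{<j}$.

> *Input:* The $\epsilon$-box $Z$ of a tuple drawn from $P$. *Output:* A tuple $u\in Z$.
>
> /\* Phase 1: erase $P$ \*/
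> 1. $Z'_J:=Z_J$;
> 2. **for** $j=s+1,\dots,k$ **do** $Z'_j:=\mathsf{Shrink}_\epsilon(Z_j;[P^j],\mu_j)$;
>
> /\* Phase 2: write $Q$ \*/
>
> 3. draw $y\in Z'_J$ in proportion to $q_J(y)$;
> 4. **for** $j\in J$ **do** $Z''_j:=Z'_j$ with probability $1/4$, and $Z''_j:=\{y_j\}$ otherwise;
> 5. **for** $j=s+1,\dots,k$ **do** $Z''_j:=\mathsf{Shrink}_{\epsilon/2}(Z'_j;\mu_j,[Q^j])$;
> 6. **return** $u\in Z''$ drawn in proportion to $q(u)$;

**Figure 1: Algorithm Forge**

**Proof sketch:** Outside $J$, Forge errs only at steps whose conditional law is not flat. It continues through such steps, and we charge them in relative entropy. Hypercontractivity bounds the charge for attribute $j$ by its share of the variance times a power of its influence. The lower bound uses the tribes function [4]. See Appendix A. □

## 4 WHAT SURVIVES REPAIR

Theorem 1 applies when $P$ and $Q$ nearly agree on the key attributes. Repairs can alter those attributes too, by an amount that depends on the attacker. The next result accounts for this, with the same attacker on both sides.

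**Theorem 2:** *Let $P,Q$ be $K$-dense, let the attacker have rate $\epsilon$, and let $\delta\in(0,1)$. For a number $s$ depending only on $K,\alpha,\epsilon,\delta$, with $\ln s\le L^2(2/\epsilon)^{O(K/\delta^2)}$,*
$$\max_{|J|\le s}\mathsf{dist}(P_J,Q_J)\ \le\ \mathsf{dist}(P,Q)\ \le\ \max_{|J|\le s}\mathsf{dist}(P_J,Q_J)+\delta .$$

Thus every obstruction to forging shows up on a bounded number of columns. The repair distance is the value of a linear program of size exponential in $k$. For fixed parameters, it is determined to within $\delta$ by polynomially many programs of constant size.

**Proof sketch:** Set aside a sparse random set of attributes. At a suitable sparsity, these can be repaired last at almost no cost. Their absence smooths the remaining density, so conditioning on the key attributes rarely creates a new influential attribute. We repair the key attributes optimally and apply Theorem 1 to the rest. See Appendix B. □

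*Remark.* The density assumption cannot simply be dropped. Let $P$ be uniform on a binary linear code of rate $1/2$ and dual distance $\Omega(k)$, and let $Q$ be uniform on the cube. All their bounded projections agree. But under resampling at a small rate, a repaired tuple stays near the code, so $\mathsf{dist}(P,Q)\to1$.

**Large domains.** By Theorem 1(c), bounded projections do not suffice when $\alpha\to0$, as with finely discretized numeric attributes. The relevant columns can then vary from tuple to tuple. Call $p_S(x_S)$ the *lift* of the pattern $x_S$ under $P$, and define
$$\Delta_d(P,Q)=\mathbb E_{x\sim\mu}\max_{|S|\le d}|p_S(x_S)-q_S(x_S)|.$$
Write $\mathsf{dist}_\epsilon$ for the repair distance under the resampling attacker of rate $\epsilon$.

**Theorem 3:** *Fix $K$. Let $P_n,Q_n$ be $K$-dense with respect to product measures $\mu^{(n)}$ on arbitrary finite domains. Then $\mathsf{dist}_\epsilon(P_n,Q_n)\to0$ for every $\epsilon\in(0,1]$ if and only if $\Delta_d(P_n,Q_n)\to0$ for every $d$.*

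**Proof sketch:** By max-flow min-cut, an obstruction is a set that too few boxes meet. A random enlargement of that set has bounded total influence, and a theorem of Bourgain [5] then yields short patterns. Conversely, a difference in lifts yields a test that sparse corruption barely moves. See Appendix C. □

## 5 ACCURACY AND ROBUSTNESS

For a concept $f:\Omega\to\{0,1\}$, let $D_f$ be the law of $(x,f(x))$ with $x\sim\mu$. Labels are neither attacked nor changed.

**Corollary 4:** *Let $f,g$ have mean $1/2$ and all influences at most $\tau$. Put $\delta=5\tau^{\epsilon/(256L)}$. For every attacker of rate $\epsilon$, some repair turns attacked tables from $D_f$ into exact i.i.d. samples from a distribution $D'$ with $\mathsf{TV}(D',D_g)\le\delta$.*

*If $g=1-f$, then every learner satisfies, at every sample size,*
$$\mathsf{acc}+\mathsf{rob}\le1+\delta .$$
*Here $\mathsf{acc}$ is its expected accuracy on $D'$ after training on clean tuples of $D'$, and $\mathsf{rob}$ is its expected accuracy on $D_f$ after training on attacked and repaired tuples of $D_f$.*

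**Proof:** The class densities $2f,\,2(1-f),\,2g,\,2(1-g)$ are at most $2$ and have influences at most $4\tau$. Apply Theorem 1(a) with $J=\emptyset$ to each class, and note that $4\cdot2^{1/4}\cdot4^{\epsilon/(256L)}<5$.

The two training tables have the same law, so the learned classifiers do too. The accuracies of any classifier on $D_f$ and $D_{1-f}$ sum to $1$. Replacing $D_{1-f}$ by $D'$ adds at most $\delta$. □

The distribution $D'$ is nearly noiseless, since $g$ has accuracy at least $1-\delta$ on it. Hence a learner that succeeds on this clean task must be almost always wrong after repair.

**Example 2:** The attacker of Example 1 is the resampling attacker of rate $0.2$, so it also has rate $\epsilon=0.002$. For this $\epsilon$, step (F1) already fixes each wrong cell with probability $0.99$. Majority has influences $O(k^{-1/2})$, so $\delta\to0$.

The learner converges to a Bayes classifier of its training distribution. In the limit of many tuples, $\mathsf{acc}\ge1-\delta$ and so $\mathsf{rob}\le2\delta$. Without any repair, $\Pr[\text{label}=1\mid\tilde x]-1/2$ is symmetric and strictly increasing in $\tilde x$, and changes sign under complementation. The Bayes classifier is then majority itself. □

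**Random restrictions.** Theorem 1 also sharpens the "It Ain't Over Till It's Over" theorem [8, 20].

**Corollary 5:** *Let $f:\{0,1\}^k\to\{0,1\}$ take each value on at least a $\kappa$ fraction of inputs. Suppose that flipping any one bit changes $f$ with probability at most $\tau\le1$. Leave each bit free with probability $\lambda\in(0,1/2]$, and fix the others uniformly. Then the restricted function is constant with probability at most $8\kappa^{-1/2}\tau^{\lambda/90}$.*

**Proof:** The random subcube is the $2\lambda$-box of a uniform tuple. For $b\in\{0,1\}$, the probability that it misses $f^{-1}(b)$ is at most $\mathsf{dist}_{2\lambda}(\mu,\mu(\cdot\mid f=b))$. By Theorem 1(a), this is at most $4\kappa^{-1/4}(\tau/\kappa^2)^{\lambda/(128\ln2)}\le4\kappa^{-1/2}\tau^{\lambda/90}$. □

For fixed $\kappa$, the bound tends to $0$ as soon as $\lambda\log(1/\tau)\to\infty$. The result of [8] requires $\lambda=\Omega(\log\log(1/\tau)/\log(1/\tau))$. As noted there, tribes becomes constant with probability $\Omega(1)$ when $\lambda=O(1/\log(1/\tau))$, so the new threshold is optimal.

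## 6 RELATED WORK

*Helpful changes that hurt.* ActiveClean [15] observed that a mixture of dirty and cleaned tuples can mislead a model. Selectively correcting random *label* flips gives Massart noise [18], which preserves the Bayes classifier. Seemingly helpful changes can shift recovery thresholds in community detection [19], and correctly labeled insertions can defeat particular optimal learners [16]. Selective deletion of cells is studied in [14], and prediction-time tradeoffs in [1, 23].

*Steering random inputs.* Sequential couplings controlled by relative entropy go back to Marton [17]. Adversaries who control a random subset of bits appear in [3]. The closest work is that of Eldan, Wigderson and Wu [8]. They steer uniform bits into the uniform distribution on $f^{-1}(1)$ for low-influence $f$, using hypercontractivity for random restrictions. The writing phase of Forge and Lemma A.2 adapt these two ideas.

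*Junta theorems.* Our use of hypercontractivity follows [10, 13]; see [9] for recent structure theorems. Finding a parameter value at which total influence is small is a device of Dinur and Safra [7], recently applied to coalitions in [11]. The Hall-type criterion for selections of a random set is Artstein's [2]. In dual form, Theorem 2 is related to the approximate containment of independent sets of graph powers in juntas [6], and in independent juntas [12]. The latter is proved through a removal lemma.

Four things are added here. (1) Unlike label repair, attribute repair can invert the concept, and the obstruction holds for all learners. (2) Beyond [8], both source and target are arbitrary dense distributions, influential attributes are allowed, and a cell offers only two values however large its domain is. (3) The upper bounds come with converses. (4) Charging bad steps in relative entropy, where [8] stops at the first one, removes the $\log\log$ loss. We do not address the lower bound on the restricted variance that [8] also proves.

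## 7 CONCLUSION

Correctness of each repair does not make a choice of repairs safe. (1) Such a choice can rewrite all but a tightly bounded number of attributes. (2) Its only obstructions are local: bounded projections for bounded domains, and lifts of short patterns in general. (3) It forces a tradeoff between accuracy and robustness at training time.

Two questions remain open. One is the optimal $s$ in Theorem 2, for which Theorem 1(c) gives a lower bound that does not match. The other is which data-dependent selection rules are provably safe. Our constants are not optimized, and the bounds are informative only for very wide tables.

## A PROOF OF THEOREM 1

Put $\eta=\epsilon/(32L)\le0.046\,\epsilon$ and $r=2+\eta$.

**Lemma A.1:** *For flat $\pi,\pi'$ on $\Omega_j$ and $\gamma\in[\epsilon/2,1]$, there is a coupling of $Z\sim W_\gamma\pi$ and $Z'\sim W_{\gamma/2}\pi'$ with $Z'\subseteq Z$.*

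**Proof:** Drop the index $j$. Let $\varphi=\pi/\mu$, $\psi=\pi'/\mu$ and $e=\psi-\varphi$, so that $\sum_b\mu(b)e_b=0$. For $a\ne b$, assign the following masses.

| $Z$ | $Z'$ | mass |
|---|---|---|
| $\{a\}$ | $\{a\}$ | $\mu(a)\varphi_a\,(1-\gamma(1-\mu(a)))$ |
| $\{a,b\}$ | $\{a,b\}$ | $\frac\gamma2\mu(a)\mu(b)(\psi_a+\psi_b)$ |
| $\{a,b\}$ | $\{a\}$ | $\mu(a)\mu(b)\,[\gamma(\varphi_a-\psi_a/2)+e_a-e_b]$ |

The bracket is at least $\gamma(1-3\theta)/2-4\theta\ge\gamma/2-6\theta\ge0$.

The first row is $W_\gamma\pi(\{a\})$, and the second is $W_{\gamma/2}\pi'(\{a,b\})$. The total mass with $Z=\{a,b\}$ is $\gamma\mu(a)\mu(b)(\varphi_a+\varphi_b)=W_\gamma\pi(\{a,b\})$. Since $\sum_{b\ne a}\mu(b)(e_a-e_b)=e_a$, the total mass with $Z'=\{a\}$ is
$$\mu(a)\left[\varphi_a-\tfrac\gamma2\psi_a(1-\mu(a))+e_a\right]=\mu(a)\psi_a\left(1-\tfrac\gamma2(1-\mu(a))\right)=W_{\gamma/2}\pi'(\{a\}).\qquad□$$

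The map $\mathsf{Shrink}$ samples $Z'$ given $Z$ in this coupling.

**Lemma A.2:** *For $\gamma\in[\epsilon/4,1]$ and every $g$, we have $\|\bar g\|_{L^r(W_\gamma\mu)}^2\le\sum_S\rho^{|S|}\|g^{=S}\|_2^2$.*

**Proof:** We use the known inequality $\|m+\xi\|_r^2\le m^2+(r-1)\|\xi\|_r^2$ for a constant $m$ and a mean-zero $\xi$ [22]. Indeed, for $m\ne0$ the function $t\mapsto\|m+t\xi\|_r^2$ has derivative $0$ at $0$, and second derivative at most $2(r-1)\|\xi\|_r^2$ by Hölder's inequality.

First consider one attribute. Write $g=m+h$ with $\mathbb Eh=0$ and $\mathbb Eh^2=\sigma^2$. Then $\bar h$ has mean zero and $|\bar h|\le\sigma/\sqrt\alpha$. By (F3), $\mathbb E\bar h^2\le e^{-\epsilon/8}\sigma^2$. Hence
$$\mathbb E|\bar h|^r\le\alpha^{-\eta/2}e^{-\epsilon/8}\sigma^r=e^{-7\epsilon/64}\sigma^r,$$
and so
$$\|\bar g\|_r^2\le m^2+e^{\eta-7\epsilon/(32r)}\sigma^2\le m^2+\rho\sigma^2.$$

Equivalently, the linear map $m+h\mapsto m+\bar h/\sqrt\rho$ is a contraction from $L^2$ to $L^r$. Since $r\ge2$, a tensor product of such contractions is a contraction, by Minkowski's integral inequality. This gives the general case. □

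For $x\sim P$ with $\gamma$-box $Z$, let $\pi^j$ be the law of $x_j$ given $Z_{<j}$. Define
$$\mathcal E(P,\gamma)=\sum_{j>s}\mathbb E_{Z\sim W_\gamma P}\left[\mathsf{KL}(\pi^j\|\mu_j)\,\mathbf 1\{\pi^j\text{ is not flat}\}\right].$$

**Lemma A.3:** *Suppose $0<\beta\le p\le K$, and $\mathsf{Inf}_j(p)\le\tau$ for all $j>s$. Then $\mathcal E(P,\gamma)\le2K\tau^{\eta/2}/\beta^2$ for all $\gamma\in[\epsilon/4,1]$.*

**Proof:** Fix $j>s$. For $a\in\Omega_j$, let $g_a=p_{[j]}(\cdot,a)-p_{[j-1]}$, a function of $x_{<j}$. Define two functions of $Z_{<j}$:
$$M=\overline{p_{[j-1]}}\ge\beta,\qquad V=\Big(\sum_a\mu_j(a)\,\bar g_a^2\Big)^{1/2}.$$
By (F2), $M$ is the density of $Z_{<j}$ with respect to its law under $W_\gamma\mu$, and $\pi^j(a)/\mu_j(a)=1+\bar g_a/M$.

Therefore $\mathsf{KL}(\pi^j\|\mu_j)\le\chi^2(\pi^j\|\mu_j)=V^2/M^2$. If $\pi^j$ is not flat, then $V>\theta\sqrt\alpha\,M$. So the $j$th term of $\mathcal E$ is at most
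$$\mathbb E_{W_\gamma\mu}\left[\frac{V^2}{M}\Big(\frac{V}{\theta\sqrt\alpha\,M}\Big)^{\eta}\right]\le\frac2{\beta^2}\,\mathbb E_{W_\gamma\mu}V^r .$$
Here we used $\beta\le1$ and $\eta\ln\frac1{\theta\sqrt\alpha}\le\frac{\ln24}{32\ln2}+\frac1{64}<\ln2$.

The Hoeffding components of $g_a$ are $p^{=S}(\cdot,a)$ for the sets $S$ with $\max S=j$. The triangle inequality in $L^{r/2}(W_\gamma\mu)$ and Lemma A.2 give
$$\|V\|_r^2\le\sum_a\mu_j(a)\|\bar g_a\|_r^2\le\sum_{S:\,\max S=j}\rho^{|S|-1}\|p^{=S}\|_2^2=:w_j .$$
Finally, $w_j\le\tau$ and $\sum_jw_j\le\|p\|_2^2\le K$. Hence $\sum_{j>s}w_j^{r/2}\le K\tau^{\eta/2}$. □

**Part (a).** Let $\beta=K^{1/4}\tau^{\eta/8}$. We may assume $\beta<1$. Replace $P$ by $(1-\beta)P+\beta\mu$, and likewise $Q$. This changes $\mathsf{dist}$ by at most $2\beta$. It preserves $K$-density, and increases neither the influences nor $\mathsf{TV}(P_J,Q_J)$. Now $p,q\ge\beta$. Run Forge, which is a repair by (F1), since $u\in Z''\subseteq Z'\subseteq Z$.

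*Phase 1.* Let $j>s$. Given $(Z_{<j},Z'_{<j})$, the box $Z_j$ has law $W_\epsilon P^j$. If $P^j$ is flat, then $Z'_j$ has conditional law exactly $W_{\epsilon/2}\mu_j$. Otherwise, by data processing, its conditional law has divergence at most $\mathsf{KL}(P^j\|\mu_j)$ from $W_{\epsilon/2}\mu_j$. The chain rule and convexity of $\mathsf{KL}$ give
$$\mathsf{KL}\big(\text{law of }Z'\ \big\|\ W_\epsilon P_J\otimes W_{\epsilon/2}\mu_{[k]\setminus J}\big)\le\mathcal E(P,\epsilon).$$

*Phase 2.* Suppose that this phase receives the ideal input $W_\epsilon Q_J\otimes W_{\epsilon/2}\mu_{[k]\setminus J}$. By (F2), $Z''_J$ has law $W_{\epsilon/4}Q_J$. For $j>s$, the law of $Z''_j$ given $Z''_{<j}$ is $W_{\epsilon/4}[Q^j]$. Under $W_{\epsilon/4}Q$, it would be $W_{\epsilon/4}Q^j$. The chain rule and data processing give
$$\mathsf{KL}\big(W_{\epsilon/4}Q\ \big\|\ \text{law of }Z''\big)\le\mathcal E(Q,\epsilon/4).$$
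By (F2), line 6 carries $W_{\epsilon/4}Q$ to $Q$.

*Combining the phases.* The reference law in Phase 1 and the ideal input of Phase 2 are within $\mathsf{TV}(P_J,Q_J)$ of each other. By Pinsker's inequality and Lemma A.3, the law of $u$ is within
$$\mathsf{TV}(P_J,Q_J)+2\sqrt K\,\tau^{\eta/4}/\beta=\mathsf{TV}(P_J,Q_J)+2\beta$$
of $Q$. Adding the $2\beta$ lost in mixing proves (a).

**Part (b).** Choose $\tau$ with $4K^{1/4}\tau^{\epsilon/(256L)}=\delta$. Let $J$ contain the attributes whose influence on $p$ or $q$ exceeds $\tau$. By (1), $|J|\le42K/(\epsilon\tau)$, and (a) applies.

**Part (c).** Use uniform domains of size $1/\alpha$. Put $w=\lfloor\ln(1/(2\delta))/(2\epsilon)\rfloor$ and $m=\alpha^{-w}$. Take $m$ disjoint blocks of $w$ attributes. A block *fires* if all its cells hold a designated value. Let $B$ be the event that some block fires, so $1/2\le\mu(B)\le3/4$. Set $P=\mu(\cdot\mid B)$ and $Q=\mu(\cdot\mid B^c)$.

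The first firing block escapes the attack with probability at least $(1-\epsilon)^w\ge e^{-2\epsilon w}\ge2\delta$. In that case $u\in B$. Thus $\mathsf{dist}(P,Q)\ge2\delta$.

Given $J$, let $B'$ be the event that a block disjoint from $J$ fires. It is independent of $x_J$, and $\mu(B\setminus B')\le|J|/m$. For any event $E$ determined by $x_J$,
$$|P(E)-Q(E)|=\frac{|\mathrm{Cov}(\mathbf 1_E,\mathbf 1_{B\setminus B'})|}{\mu(B)\mu(B^c)}\le\frac{6|J|}m .$$
So the inequality in (b) forces $|J|\ge\delta m/6$. In the stated range, $w\ge\ln(1/\delta)/(8\epsilon)$ and $\ln(6/\delta)\le3\ln(1/\delta)\le L\ln(1/\delta)/(16\epsilon)$. The claim follows. □

## B PROOF OF THEOREM 2

For the left inequality, a repair on $J$ can sample the other cells from $P(\cdot\mid x_J)$, attack them, run a full repair, and project the result. Hence projection never increases $\mathsf{dist}$.

For the right inequality, we repair in stages.

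**Lemma B.1:** *Let $p,q>0$ and $T\subseteq[k]$. For some coupling $(x_T,y_T)$ of $P_T$ and $Q_T$,*
$$\mathsf{dist}(P,Q)\le\mathsf{dist}(P_T,Q_T)+\mathbb E_{(x_T,y_T)}\,\mathsf{dist}\big(P(\cdot\mid x_T),Q(\cdot\mid y_T)\big),$$
*where the conditional laws are on the attributes outside $T$.*

**Proof:** Run an optimal repair on $T$, obtaining $u_T$. Using fresh randomness, generate $y_T\sim Q_T$ from $u_T$ with $\Pr[y_T\ne u_T]=\mathsf{dist}(P_T,Q_T)$. Given everything so far, the remaining true cells have law $P(\cdot\mid x_T)$ and are attacked independently. Repair them optimally towards $Q(\cdot\mid y_T)$. The two errors add. □

Put $\beta=\delta/10$, and mix $P$ and $Q$ with weight $\beta$ of $\mu$. This changes each of $\mathsf{dist}(P,Q)$ and $\mathsf{dist}(P_J,Q_J)$ by at most $2\beta$. It remains to prove the inequality with error $6\beta$ when $\beta\le p,q\le K$.

*Step 1: setting attributes aside.* Let $\gamma_i=(\epsilon/2)^i$ for $i\ge1$. The numbers
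$$b_i=\sum_S\left[(1-\gamma_{i+1})^{|S|}-(1-\gamma_i)^{|S|}\right]\left(\|p^{=S}\|_2^2+\|q^{=S}\|_2^2\right)$$
are nonnegative, and their sum telescopes to at most $2K$. Choose $i\le\lceil2K/\beta^2\rceil$ with $b_i\le\beta^2$, and put $\gamma=\gamma_i$. Let $R$ contain each attribute independently with probability $\gamma$, and let $T=[k]\setminus R$.

By (F2), Cauchy–Schwarz and (F3),
$$\mathbb E_{x_T\sim P_T}\mathsf{TV}\big(W_\epsilon P(\cdot\mid x_T),W_\epsilon\mu_R\big)\le\frac12\Big(\sum_{S\cap R\ne\emptyset}(1-\epsilon/2)^{|S\cap R|}\|p^{=S}\|_2^2\Big)^{1/2}.$$
The coefficient of $\|p^{=S}\|_2^2$ has mean $(1-\gamma\epsilon/2)^{|S|}-(1-\gamma)^{|S|}$ over $R$. So the right side has mean at most $\beta/2$. The same holds for $Q$. Lemma B.1, the bound in (F2) and the triangle inequality for $\mathsf{TV}$ now give
$$\mathsf{dist}(P,Q)\le\mathbb E_R\,\mathsf{dist}(P_T,Q_T)+\beta.\tag{2}$$

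*Step 2: choosing the key attributes.* Define $\sigma$, $d$ and $\tau$ by
$$4(K/\beta)^{1/4}\sigma^{\epsilon/(256L)}=\beta,\qquad d=\Big\lceil\frac1\gamma\ln\frac{4K^2}{\sigma\beta^3}\Big\rceil,\qquad\tau=\Big(\frac\alpha9\Big)^d\frac{\sigma^2\beta^5}{16K^2d}.$$
Let $J$ consist of all $j$ for which $\sum_{S\ni j,\,|S|\le d}\|p^{=S}\|_2^2$, or the same sum for $q$, exceeds $\tau$. Then $|J|\le2dK/\tau$, and
$$\ln(2dK/\tau)=O(dL)\le L^2(2/\epsilon)^{O(K/\delta^2)}.$$

*Step 3: conditioning keeps influences small.* Let $H=J\cap T$. Write $p_T=g+e$, where $g=\sum_{S\subseteq T,\,|S|\le d}p^{=S}$, and put $g_j=g-\mathbb E_{x_j}g$. Call $x_H$ *good for $P$* if
$$\mathbb E[e^2\mid x_H]\le\sigma\beta^2/4\qquad\text{and}\qquad\mathbb E[g_j^2\mid x_H]\le\sigma\beta^2/4\ \text{ for all }j\in T\setminus J.$$

We have $\mathbb E_R\|e\|_2^2\le(1-\gamma)^dK\le\sigma\beta^3/(4K)$. So, over $R$ and $x\sim\mu$, the first condition fails with probability at most $\beta/K$.

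For the second condition we use standard hypercontractivity: if $h$ has only components of size at most $d$, then $\|h\|_4^4\le(9/\alpha)^d\|h\|_2^4$ [21, Theorem 10.21]. By Markov's and Jensen's inequalities, the failure probability is at most
$$\frac{16}{\sigma^2\beta^4}\sum_{j\in T\setminus J}\|g_j\|_4^4\le\frac{16}{\sigma^2\beta^4}\Big(\frac9\alpha\Big)^d\,\tau\,dK=\frac\beta K.$$
Thus, over $R$ and $x\sim P$, the value $x_H$ is good with probability at least $1-2\beta$. The same argument applies to $Q$.

For good $x_H$, the conditional density $p_T(x_H,\cdot)/p_H(x_H)$ is at most $K/\beta$. Its $j$th influence is at most $2\beta^{-2}(\mathbb E[g_j^2\mid x_H]+\mathbb E[e^2\mid x_H])\le\sigma$. If also $y_H$ is good for $Q$, then Theorem 1(a), with no key attributes, bounds the repair distance between the two conditional laws by $\beta$.

Apply Lemma B.1 to $P_T,Q_T$ and the subset $H$. This gives
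$$\mathbb E_R\,\mathsf{dist}(P_T,Q_T)\le\mathbb E_R\,\mathsf{dist}(P_H,Q_H)+5\beta\le\mathsf{dist}(P_J,Q_J)+5\beta .$$
Together with (2), the total error is $6\beta$. □

## C PROOF OF THEOREM 3

Let $I(f)=\sum_j\mathbb E\,\mathrm{Var}_{x_j}f$. We use the following form of Bourgain's theorem ([5]; see [21, Theorem 10.47]).

> For all $I_0,\zeta>0$ there are $d,C$ with this property. For every $\{0,1\}$-valued $f$ on a finite product probability space with $I(f)\le I_0$, there are families $\mathcal F_x$, each of at most $C$ sets of size at most $d$, such that $\mathbb E_x\sum_{S\notin\mathcal F_x}f^{=S}(x)^2\le\zeta$.

The cited statement has identical factors. To reduce to it, let each coordinate range over all of $\Omega$, let $f$ read only the $j$th entry of coordinate $j$, and afterwards fix the unused entries by averaging.

Drop the index $n$ and put $h=q-p$, so $|h|\le K$ and $\|h\|_2^2\le2K$. We generate a $t$-box of $x$ from an independent $b\sim\mu$ and a set $N$ containing each attribute with probability $t$. Its sides are $\{x_j,b_j\}$ for $j\in N$, and $\{x_j\}$ otherwise.

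**(⇐)** Fix $\epsilon$ and $\zeta\in(0,1)$. Join each box, with supply given by $W_\epsilon P$, to its points, with demand given by $Q$. By max-flow min-cut, there is a set $A\subseteq\Omega$ with
$$\mathsf{dist}_\epsilon(P,Q)\le Q(A)-\Pr_{Z\sim W_\epsilon P}[Z\cap A\ne\emptyset].$$
Let $f=f_{N,b}$ be the indicator of those $x$ whose box meets $A$. Then $f\ge\mathbf 1_A$, and $f$ increases with $N$. Hence for every $t\le\epsilon$,
$$\mathsf{dist}_\epsilon(P,Q)\le\mathbb E_{N,b}\,\mathbb E_x[fh].\tag{3}$$

Put $F(t)=\mathbb E_{N,b}\mathbb E_xf$, so that $F'(t)=\sum_j\mathbb E[f_{N\cup\{j\},b}-f_{N\setminus\{j\},b}]$. Fix all randomness outside attribute $j$. Then $f_{N\setminus\{j\},b}$ is an indicator $g(x_j)$, and $f_{N\cup\{j\},b}=\max\{g(x_j),g(b_j)\}$. Their expected difference is $\mathrm{Var}\,g$. As a function of $x_j$, $f$ is either $g$ or the constant $1$, so $\mathrm{Var}_{x_j}f\le\mathrm{Var}\,g$.

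It follows that $\mathbb E_{N,b}I(f)\le F'(t)$. Choose $t\in(0,\epsilon)$ with $F'(t)\le1/\epsilon$. With probability at least $1-\zeta$, we have $I(f)\le1/(\epsilon\zeta)$. For such $f$, Bourgain's theorem gives $d,C$ depending only on $\epsilon$ and $\zeta$.

Split $\mathbb E[fh]=\mathbb E_x\sum_Sf^{=S}(x)h^{=S}(x)$ according to whether $S\in\mathcal F_x$. The terms outside $\mathcal F_x$ contribute at most $\sqrt{2K\zeta}$, by Cauchy–Schwarz. For $|S|\le d$, we have $|f^{=S}|\le2^d$ and $|h^{=S}|\le2^d\max_{|T|\le d}|p_T-q_T|$. For the remaining $f$, we use $\mathbb E[fh]\le1$. So (3) gives
$$\mathsf{dist}_\epsilon(P,Q)\le\zeta+\sqrt{2K\zeta}+C\,4^d\,\Delta_d(P,Q).$$
Let $n\to\infty$ and then $\zeta\to0$.

**(⇒)** Fix $d$ and $\zeta\in(0,1)$. For $|S|\le d$, let $\psi_S=h^{=S}\,\mathbf 1\{|h^{=S}|>\zeta\}$. Put
$$m=\sum_{|S|\le d}\|\psi_S\|_2^2,\qquad\phi=\sum_{|S|\le d}(\psi_S)^{=S}.$$
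Then $\mathbb E[\phi h]=m$, $\|\phi\|_2^2\le m$, and $\sum_S\|\phi^{=S}\|_1\le2^dm/\zeta$.

Let $\hat\phi$ be $\phi$ clipped to $[-2K,2K]$. Since $|\phi-\hat\phi|\le\phi^2/(2K)$ and $|h|\le K$,
$$\mathbb E_Q\hat\phi-\mathbb E_P\hat\phi\ge m/2.$$

Take $\epsilon=\zeta/(8K4^d)$, and let $u$ be the output of an optimal repair. It equals $b$ on a subset of $N$ and equals $x$ elsewhere. Therefore
$$|\hat\phi(u)-\hat\phi(x)|\le\sum_{|S|\le d}\ \sum_{\emptyset\ne T\subseteq S\cap N}\left(|\phi^{=S}(b_T,x_{[k]\setminus T})|+|\phi^{=S}(x)|\right).$$
Each nonempty $T$ lies in $N$ with probability at most $\epsilon$, and $P\le K\mu$. So for $x\sim P$, the right side has mean at most $2K4^d\epsilon m/\zeta=m/4$.

Also, $\mathbb E_Q\hat\phi-\mathbb E\hat\phi(u)\le4K\,\mathsf{dist}_\epsilon(P,Q)$. Hence $m\le16K\,\mathsf{dist}_\epsilon(P,Q)$, which tends to $0$.

Finally, $q_S-p_S=\sum_{T\subseteq S}h^{=T}$ and $|h^{=T}|\le\zeta+\psi_T^2/\zeta$. Thus $\Delta_d(P,Q)\le2^d(\zeta+m/\zeta)$. Let $n\to\infty$ and then $\zeta\to0$. □
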